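\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Rs}{R_{\rm seg}}
\newcommand{\KL}{\mathrm{KL}}

\title{Worst-Case Gaps of Genie-Aided Rate Bounds for Noisy Nanopore Channels with Geometric Duplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the jump-reliability bound of McBain and Viterbo can be improved. That bound gives achievable rates for nanopore channels with i.i.d.\ geometric duplication and Gaussian noise by bounding a segmentation penalty. We first prove a converse in terms of jump distances. For every ergodic Markov source, injective level mapping, noise level and mean duration, it places the jump-reliability bound within $1.69$ bits per base of the information rate. For large mean durations, we construct pore models on which the bound loses more than $0.99$ bits per base. We then consider all bounds on the penalty that average a bounded continuous function of $n+1$ consecutive levels. For fixed mean duration and noise level, and in the worst case over pore models of arbitrary memory, the genie-aided bound of order $n$ has a gap asymptotic to $(\log_2 n)/(2n)$ bits per base, while the best such bound has a gap asymptotic to $(\log_2 n)/(4n)$. Thus, the genie-aided construction can be improved by a factor of two at high orders, and by no more. The examples use i.i.d.\ uniform bases and have information rates arbitrarily close to $2$ bits per base.
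\end{abstract}

\section{Introduction}

A nanopore sequencer reads a DNA strand by sampling a current whose level is set by the bases inside the pore. Each level persists for a random number of samples, so a decoder must locate the boundaries between segments as well as identify their levels. Signal-level models of this process were developed in \cite{Mao2018,McBain2024a}, and a coding theorem for Markov sources was proved in \cite{McBain2024b}. General capacity bounds, and schemes for high sampling rates, were given in \cite{Rameshwar2025}.

For geometric durations with mean $\mu$, McBain and Viterbo \cite{MV} expressed the information rate as $\mu(I_{\rm ISI}-\Rs)$. The first term belongs to an inter-symbol interference (ISI) channel. The second is a \emph{segmentation penalty}, which requires a global soft alignment of the levels with the output. Their \emph{jump-reliability bound} replaces this penalty by a two-segment quantity that depends only on the \emph{jump distance} between adjacent levels. They found it to be numerically accurate for commercial pore models, and suggested higher-order versions in which a genie reveals fewer boundaries.

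This raises two questions. How large can the gap of these bounds be? How much of it could be removed by a different use of the same local information? The elementary bounds in \cite{MV} limit the gap only by the duration entropy, which is $4.69$ bits at $\mu=10$ and is unbounded in $\mu$. The upper bounds in \cite{McBain2024a,Rameshwar2025} are not expressed in terms of jump distances. For higher orders, the standard argument of revealing block boundaries, used for deletion channels in \cite{Fertonani2010}, gives a gap of $O(\log(n\mu)/n)$. It does not show whether either the $\log n$ or the $\log\mu$ is needed. We prove that the first is needed and the second is not.

Our results are the following.
\begin{itemize}
\item We prove a converse to the jump-reliability bound that uses the same jump distance distribution (Theorem~\ref{thm:converse}). For every ergodic Markov source and injective level mapping, the two bounds differ by less than $1.69$ bits per base.

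\item For large $\mu$, we construct pore models with rate above $1.99$ bits per base for which the jump-reliability bound is below $1.01$. Moreover, any bound on the penalty that averages a bounded continuous function of jump distances loses more than $0.63$ bits on some pore model (Corollary~\ref{cor:examples}).

\item We bound the gap of the order-$n$ genie-aided bound by $(\ln n+4.4)/(2n)$ nats, uniformly in all channel parameters (Theorem~\ref{thm:uniform}).

\item For fixed mean duration and noise level, we show that $(\ln n)/(2n)$ is the exact asymptotic worst-case gap. Among all bounds that average a bounded continuous function of $n+1$ levels, the smallest worst-case gap is asymptotic to $(\ln n)/(4n)$, and we give a bound that attains it (Theorem~\ref{thm:minimax}).
\end{itemize}
The worst cases range over pore models of arbitrary memory. They describe what can be guaranteed in general, and do not conflict with the numerical results of \cite{MV}. We do not determine the exact worst-case gap at first order, which lies between $0.99$ and $1.69$ bits.

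Section~\ref{sec:model} defines the channel and the bounds. Section~\ref{sec:rates} relates the gaps to the entropy of a segment boundary and proves uniform convergence. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:examples} evaluates examples with constant jump distance. Section~\ref{sec:local} determines the worst-case gaps at high orders.

\subsection{Notation}
We write $x_i^j=(x_i,\ldots,x_j)$ and $x^j=x_1^j$. Information is measured in nats unless bits are specified. The binary entropy function is $h_b$, relative entropy is $\KL$, Euler's constant is $\gamma$, and $(y)_+=\max\{y,0\}$. We often use the bound
\begin{align}\label{eq:massey}
H(Z)\le\tfrac12\ln\bigl(2\pi e(\mathrm{Var}(Z)+1/12)\bigr)
\end{align}
for an integer-valued random variable $Z$ \cite{Massey1988}.

\section{Noisy Geometric Duplication Channels}\label{sec:model}

Let $\mu>1$ and $\sigma>0$, and put $p=1/\mu$ and $q=1-p$. A \emph{level process} is a stationary process $X=(X_\ell)_{\ell\in\mathbb Z}$ taking finitely many real values. A periodic sequence is regarded as a level process by giving it a uniformly random phase.

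The durations $K_1,K_2,\ldots$ are i.i.d.\ with $\PP(K_1=j)=pq^{j-1}$, and the boundaries are $T_\ell=K_1+\cdots+K_\ell$. Sample $t$ belongs to segment $P_t$, where $P_t=\ell$ for $T_{\ell-1}<t\le T_\ell$. Equivalently, $P_1=1$ and the increments $B_t=P_{t+1}-P_t$ are i.i.d.\ Bernoulli-$p$. The output $Y=(Y_t)_{t\ge1}$ is
\[
Y_t=X_{P_t}+N_t,
\]
where the $N_t$ are i.i.d.\ $\mathrm{Normal}(0,\sigma^2)$. The levels, durations and noise are independent. Observing the random-length block $Y^{T_n}$ includes observing $T_n$.

\begin{definition}[Segmentation penalty and genie-aided bounds]
Let $H_n=H(K^n\mid Y^{T_n},X^n)$ and $h=\lim_n H_n/n$. Define
\[
\mu\Rs=H(K_1)-h,\qquad
\mu\overline R_n=I(K_1;T_{n+1},Y^{T_{n+1}}\mid X^{n+1}).
\]
The \emph{gap} of the genie-aided bound of order $n$ is $G_n=\mu(\overline R_n-\Rs)$.
\end{definition}

The limit exists by Lemma~\ref{lem:boundary} below. The case $n=1$ is the bound of \cite{MV}, and $n>1$ formalises the extension proposed there. These quantities are linked to the information rate $I_T(S;Y)=\lim_m I(S^m;Y^{T_m})/m$ by the following result.

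\begin{theorem}[{\cite[Theorems 4 and 6]{MV}}]\label{thm:MV}
Let $X_\ell=f(S_\ell)$ for an ergodic Markov source $S$ and an injective mapping $f$. Let $I_{\rm ISI}$ be the differential entropy rate of $Y$ minus $\frac12\ln(2\pi e\sigma^2)$. Then
\[
I_T(S;Y)=\mu(I_{\rm ISI}-\Rs)\ge\mu(I_{\rm ISI}-\overline R_1).
\]
\end{theorem}

Hence $G_1$ is exactly the rate lost by the jump-reliability bound. Our upper bounds on gaps hold for every level process. Our examples belong to the following narrower class.

\begin{definition}[DNA pore models and local bounds]
A \emph{DNA pore model} is an injective mapping $f:\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}^\tau\to\mathbb R$, for some $\tau$, applied to the last $\tau$ bases $S_\ell$ of an i.i.d.\ uniform strand. A \emph{local bound of order $n$} is a bounded continuous function $\phi:\mathbb R^{n+1}\to\mathbb R$, which may depend on $\mu$ and $\sigma$, such that
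\[
\mu\Rs\le\E[\phi(X^{n+1})]
\]
for every DNA pore model. Its \emph{gap} is the difference between the two sides. Its \emph{worst-case gap} is the supremum of this difference over DNA pore models.
\end{definition}

The quantity $\mu\overline R_n$ has this form. Indeed, given $T_{n+1}$, the equivocation of $K_1$ is that of a finite Gaussian mixture, so it is continuous in the levels. It is also at most $\ln T_{n+1}$, so dominated convergence applies.

\section{Segmentation Rates}\label{sec:rates}

\subsection{Boundary Entropies}

The gaps are governed by the \emph{boundary entropies} $u_n=H(T_n\mid Y,X)$, in which the whole output is observed. The next lemma is an analogue of Birch's monotone approximations to hidden Markov entropy rates \cite{Birch1962}.

\begin{lemma}[Boundary entropy relation]\label{lem:boundary}
For every level process, $h=u_1$ and
\begin{align}
nh&=H_n+u_n,\label{eq:chain}\\
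G_n&=u_{n+1}-u_n=I(T_1;T_{n+1}\mid Y,X),\label{eq:gap}\\
t\Rs&=I(B^t;Y\mid X).\label{eq:sample}
\end{align}
Moreover, $G_n$ is nonincreasing in $n$, and $\Rs$ is unchanged when $X$ is reversed.
\end{lemma}

\begin{proof}
Given $X$ and $T_\ell$, the durations and samples up to $T_\ell$ are independent of those after $T_\ell$. Together with stationarity, this gives $H(K_{\ell+1}\mid K^\ell,Y,X)=u_1$ and $H(K^n\mid T_n,Y,X)=H_n$. Expanding $H(K^n\mid Y,X)$ in two ways yields $nu_1=H_n+u_n$. Since $u_n=O(\ln n)$ by \eqref{eq:massey}, we obtain $h=u_1$ and \eqref{eq:chain}.

The same independence gives
\[
H_{n+1}-H_n=H(K_1\mid T_{n+1},Y,X)=H(K_1)-\mu\overline R_n,
\]
and \eqref{eq:gap} follows. Given $(Y,X)$, the boundaries form a Markov chain, so $G_n$ is nonincreasing by data processing.

Since durations are memoryless, $H(B_i\mid B^{i-1},Y,X)=H(B_1\mid Y,X)$. Revealing $K_1$ one sample at a time gives
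\begin{align}\label{eq:hazard}
H(K_1\mid Y,X)=\sum_{i\ge1}q^{i-1}H(B_i\mid K_1\ge i,Y,X)=\mu H(B_1\mid Y,X).
\end{align}
As $H(K_1)=\mu h_b(p)$, this proves \eqref{eq:sample}. Finally, each $H_n$ is invariant under reversal.
\end{proof}

\subsection{Uniform Convergence}

\begin{theorem}[Uniform gap bound]\label{thm:uniform}
For every level process and all $\mu>1$, $\sigma>0$ and $n\ge1$,
\[
0\le G_n\le\frac{\ln n+4.4}{2n}.
\]
\end{theorem}

The proof uses the fact that two consecutive boundaries become independent once a sample between them is specified. This is the mechanism behind Wyner's common information \cite{Wyner1975}.

\begin{proof}
By Lemma~\ref{lem:boundary}, $nG_n\le u_{n+1}-u_1=I(T_n;T_{n+1}\mid Y,X)$. Condition on $(Y,X)$. Given $T_{n+1}=t$, the posterior weight of $T_n=s<t$ is the product of three factors: the joint density of $\{T_n=s\}$ and $Y^s$, the probability $pq^{t-s-1}$, and the likelihood of $Y_{s+1}^t$ at level $X_{n+1}$. This is a function of $s$ times a function of $t$. Therefore,
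\[
\PP(T_n=s,T_{n+1}=t\mid Y,X)=\alpha(s)\beta(t)\mathbf 1[s<t]
\]
for some $\alpha,\beta\ge0$ depending on $(Y,X)$. Put $\bar\alpha(t)=\sum_{s<t}\alpha(s)$ and $\bar\beta(s)=\sum_{t>s}\beta(t)$. The marginals are $\alpha\bar\beta$ and $\beta\bar\alpha$, so
\[
I(T_n;T_{n+1}\mid Y,X)=-\E\ln\bigl(\bar\alpha(T_{n+1})\bar\beta(T_n)\bigr).
\]
For $s<r\le t$, we have
\[
\omega(r):=\PP(T_n<r\le T_{n+1}\mid Y,X)=\bar\alpha(r)\bar\beta(r-1)\le\bar\alpha(t)\bar\beta(s).
\]
Hence, for any probability density $\varphi$ on $\mathbb R$,
\[
\E\left[\frac{\int_{T_n}^{T_{n+1}}\varphi}{\bar\alpha(T_{n+1})\bar\beta(T_n)}\right]
\le\sum_r\left(\int_{r-1}^r\varphi\right)\E\left[\frac{\mathbf 1[T_n<r\le T_{n+1}]}{\omega(r)}\right]\le1.
\]
Let $V$ be independent and uniform on $[0,1]$. Two applications of Jensen's inequality give
\[
nG_n\le-\E\ln\int_{T_n}^{T_{n+1}}\varphi\le-\E\ln K_{n+1}-\E\ln\varphi(T_n+VK_{n+1}).
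\]
Choose $\varphi$ to be Gaussian with the mean and variance of $T_n+VK_{n+1}$. This variance is at most $\mu^2(n+\frac12)$. Also, a sum of $K_1$ unit exponential variables is exponential with mean $\mu$, so Jensen's inequality gives $\E\ln K_1\ge\ln\mu-\gamma$. Thus $nG_n\le\frac12\ln(\pi e(2n+1))+\gamma$, and $\ln(3\pi e)+2\gamma<4.4$.
\end{proof}

Uniform convergence allows us to work with periodic sequences and transfer the conclusions to DNA. The proof of the following lemma is in the Appendix.

\begin{lemma}[Realisation]\label{lem:realise}
Fix $\mu$, $\sigma$ and a periodic level process. There is a sequence of DNA pore models whose levels converge to it in finite-dimensional distributions, and whose information rates tend to $2$ bits per base. Along this sequence, $\Rs$ and every $\overline R_n$ converge to their values for the periodic process.
\end{lemma}

In particular, the gap of a local bound on a periodic process is nonnegative and is at most its worst-case gap.

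\section{Jump-Reliability Converse}\label{sec:converse}

Let $\rho=\mu(X_2-X_1)^2/\sigma^2$ be the signal-to-noise ratio of a jump, accumulated over a segment of mean duration. Define
\[
c_k=k\int_0^\infty(y-1+e^{-y})^{k-1}e^{-y}\,dy,\qquad
\Delta(\rho)=\inf_{k\in\{2,3,\ldots\}}\left[\frac{c_k(1+\rho/2)}{\bigl(\frac{k}{k-1}+\frac{\rho}{2k}\bigr)^{k-1}}\right]^{1/k}.
\]

\begin{theorem}[Jump-reliability converse]\label{thm:converse}
Every level process satisfies $G_1\le\E[\Delta(\rho)]$. Hence, in the setting of Theorem~\ref{thm:MV},
\[
\mu(I_{\rm ISI}-\overline R_1)\le I_T(S;Y)\le\mu(I_{\rm ISI}-\overline R_1)+\E[\Delta(\rho)].
\]
\end{theorem}

Since $c_3=5/2$, the choice $k=3$ gives
\[
\Delta(\rho)\le\left(\frac{45(2+\rho)}{(9+\rho)^2}\right)^{1/3}\le\left(\frac{45}{28}\right)^{1/3}\text{ nats}<1.69\text{ bits}.
\]
Since $c_k\le k!$, the choice $k=\lceil\ln\rho\rceil$ gives
\begin{align}\label{eq:decay}
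\Delta(\rho)\le(2e+o(1))\frac{\ln^2\rho}{\rho}\qquad(\rho\to\infty).
\end{align}
Thus the two bounds meet when the jumps are reliable, however the later levels are arranged.

\subsection{Likelihood Sums}

Fix a level sequence $x$. Let $\PP_j$ be the law of the output when the channel starts in segment $j$, and put $\QQ_j=q\PP_j+p\PP_{j+1}$. With $W_j=\mathrm{Normal}(x_j,\sigma^2)$, we have $\PP_j=W_j\otimes\QQ_j$. These output laws are mutually absolutely continuous, since almost every path from one starting segment becomes a path from another after changing finitely many positions.

Under $\PP_2$, let $K$ be the duration of the initial segment, whose level is $x_2$. Define
\[
\lambda_t=\frac{dW_1}{dW_2}(Y_t),\qquad
\Lambda_j=\prod_{t=1}^j\lambda_t,\qquad
\Sigma_j=\sum_{i=0}^{j-1}\Lambda_i,\qquad
L=\E_2[\Sigma_K\mid Y].
\]
The entropy of a geometric variable with mean $y\ge1$ is
\begin{align}\label{eq:g}
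g(y)=y\,h_b(1/y)=1+\int_0^1\ln(y-v)\,dv.
\end{align}

\begin{lemma}[Likelihood-sum representation]\label{lem:sum}
We have $d\QQ_1/d\PP_2=pL$, and
\[
H(K_1\mid T_2,Y,X=x)=\E_2[g(\Sigma_K)],\qquad H(K_1\mid Y,X=x)=\E_2[g(L)].
\]
\end{lemma}

\begin{proof}
Compare $(Y_2^\infty,T_2-1)$ in the original channel with $(Y,K)$ under $\PP_2$. On the event $K_1=i+1$, the first pair has density $p\Lambda_i\mathbf 1[i<K]$ with respect to the second. Its total density is therefore $p\Sigma_K$, and the posterior probability of $B_1=1$ is $1/\Sigma_K$. When $T_2$ is not observed, these become $pL$ and $1/L$, and $Y_2^\infty$ has law $\QQ_1$. The sample $Y_1$ is independent of all these variables. The result follows from \eqref{eq:hazard}, which holds for each $x$ and also with $T_2$ in the conditioning.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

Fix $x$ and write $\Gamma=\E_2[g(L)]-\E_2[g(\Sigma_K)]$. By \eqref{eq:gap} and Lemma~\ref{lem:sum}, it suffices to prove $\Gamma\le\Delta(\rho)$. We separate $\Gamma$ into a two-segment factor and a factor containing the later levels, and then bound each one.

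\emph{Separation.} Let $Y'$ have law $\QQ_2$, and put $L'=L(Y')$ and $\theta=q\,(d\PP_2/d\QQ_2)(Y')\in(0,1)$. Starting from $Y$, reveal the indicators of $\{K=1\},\{K=2\},\ldots$ in order. The conditional means of $\Sigma_K$ form a uniformly integrable martingale from $L$ to $\Sigma_K$.

Given $K\ge j$, the ratios $\lambda_1,\ldots,\lambda_j$ are i.i.d.\ and independent of $Y'=Y_{j+1}^\infty$, which has law $\QQ_2$. At step $j$, the martingale moves from $\Sigma_j+\Lambda_j\theta L'$ to $\Sigma_j+\Lambda_jL'$ with probability $\theta$, and to $\Sigma_j$ otherwise. Since $0\le g(y)\le y$, the expected decreases of $g$ sum to $\Gamma$. From now on, let all the $\lambda_t$ be i.i.d.\ with their law under $W_2$, and put $U_j=(\Sigma_j-V)/\Lambda_j$ with $V$ independent and uniform on $[0,1]$. By \eqref{eq:g},
\[
\Gamma=\sum_{j\ge1}q^{j-1}\,\E\left[\ln\Bigl(1+\frac{\theta L'}{U_j}\Bigr)-\theta\ln\Bigl(1+\frac{L'}{U_j}\Bigr)\right],
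\]
where $U_j$ is independent of $(\theta,L')$.

Let $\eta(y)=\ln(1+y)-y/(1+y)\ge0$. The derivative of $v^{-1}\ln(1+v/r)$ in $v$ is $-\eta(v/r)/v^2$. Hence
\begin{align}\label{eq:separate}
\Gamma=\int_0^\infty\!\!\int_0^\infty\eta(v/r)F(r)\kappa(v)\,dr\,dv,
\qquad \kappa(v)=\frac{\E\bigl[\theta L'\,\mathbf 1[\theta L'<v<L']\bigr]}{v^2},
\end{align}
where $F$ is the sum over $j$ of $q^{j-1}$ times the density of $U_j$.

\emph{The later levels.} We have $\int\kappa=\E[1-\theta]=p$. By Lemma~\ref{lem:sum}, $\theta L'=q\mu\,d\QQ_1/d\QQ_2$. Therefore,
\[
\int v\kappa(v)\,dv=\E\Bigl[\theta L'\ln\frac1\theta\Bigr]
=q\mu\Bigl(\ln\frac1q+\KL(\QQ_1\|\PP_2)-\KL(\QQ_1\|\QQ_2)\Bigr).
\]
Both divergences are finite. Indeed, $\QQ_2\ge q\PP_2$, and $\|L\|_b\le\|\Sigma_K\|_b\le\sum_{i\ge0}(q\E\lambda_1^b)^{i/b}<\infty$ for $b>1$ close to $1$. Convexity and the product form of $\PP_j$ give
\[
\KL(\QQ_1\|\PP_2)\le q\,\KL(\PP_1\|\PP_2)=q\bigl(p\rho/2+\KL(\QQ_1\|\QQ_2)\bigr).
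\]
Using $\ln(1/q)\le p/\sqrt q$, we obtain
\begin{align}\label{eq:moment}
\int v\kappa(v)\,dv\le q\mu\ln(1/q)+q^2\rho/2\le\sqrt q\,(1+\rho/2).
\end{align}
This bound does not involve $x_3,x_4,\ldots$.

\emph{The two-segment factor.} The variables $U_j$ follow the Shiryaev--Roberts recursion \cite{Shiryaev1963}
\[
U_1=(1-V)/\lambda_1,\qquad U_{j+1}=(1+U_j)/\lambda_{j+1}.
\]
Let $k'=k/(k-1)$. By Minkowski's inequality, dividing a variable by an independent copy of $\lambda_1$ multiplies the $k'$-norm of its density by at most $\E\lambda_1^{1/k}=e^{-p\rho/(2kk')}$. Moreover, $1-V$ and $1+U_j$ have disjoint ranges. The partial sums $F_i$ of $F$ therefore satisfy
\[
\|F_{i+1}\|_{k'}^{k'}\le e^{-p\rho/(2k)}\bigl(1+q^{k'}\|F_i\|_{k'}^{k'}\bigr),\qquad F_0=0.
\]
The inequality $\sinh(k'y)\ge k'\sinh y$, with $q=e^{-2y}$, gives $1-q^{k'}\ge k'p\,q^{(k'-1)/2}$. It follows that
\begin{align}\label{eq:norm}
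\|F\|_{k'}^{-k'}\ge e^{p\rho/(2k)}-q^{k'}\ge p\,q^{(k'-1)/2}\Bigl(k'+\frac{\rho}{2k}\Bigr).
\end{align}

\emph{Combining the bounds.} Substituting $r=1/(e^y-1)$ and integrating by parts shows that $\int_0^\infty\eta(1/r)^k\,dr=c_k$. H\"older's inequality in \eqref{eq:separate}, first in $r$ and then in $v$, gives
\[
\Gamma\le c_k^{1/k}\,\|F\|_{k'}\;p^{1/k'}\Bigl(\int v\kappa(v)\,dv\Bigr)^{1/k}.
\]
Insert \eqref{eq:moment} and \eqref{eq:norm}. The powers of $p$ and $q$ cancel, leaving the expression in the definition of $\Delta(\rho)$. \hfill$\square$

\section{Channels with Constant Jump Distance}\label{sec:examples}

We now compare two periodic sequences in which every jump has size $J$. The \emph{zigzag} alternates between $0$ and $J$. The \emph{triangle wave} takes $M$ steps up and then $M$ steps down. A short segment of the zigzag can be missed without affecting the later levels. On a long slope, the later levels reveal the omission.

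Write $\mathsf K_0$ and $\mathsf K_1$ for the modified Bessel functions of the second kind, and define
\[
\iota(\rho)=\frac{\rho}{4}\cdot\frac{\mathsf K_0(4/\rho)}{\mathsf K_0(4/\rho)+\mathsf K_1(4/\rho)},\qquad
\chi(a)=\sum_{i\ge1}\frac{a}{i(i+a)}.
\]

\begin{theorem}[Zigzag and triangle penalties]\label{thm:examples}
Fix $\rho>0$, let $J=\sigma\sqrt{\rho/\mu}$, and let $a>0$ solve $a(a+1)=2/\rho$. Then
\begin{align}
\liminf_{\mu\to\infty}\mu\overline R_1&\ge\ln(\rho/2)-\gamma+2\chi(a)&&\text{for both sequences},\label{eq:ex1}\\
\liminf_{\mu\to\infty}\liminf_{M\to\infty}\mu\Rs&\ge\ln(\rho/2)-\gamma&&\text{for the triangle wave},\label{eq:ex2}\\
\limsup_{\mu\to\infty}\mu\Rs&\le\iota(\rho)&&\text{for the zigzag}.\label{eq:ex3}
\end{align}
\end{theorem}

\begin{proof}
Let $\mathcal B$ be a standard Brownian motion, let $A_t=\int_0^t\exp(\sqrt\rho\,\mathcal B_v-\rho v/2)\,dv$, and let $\mathbf e$ be an independent unit exponential time. After a time change, the identities of Yor and Dufresne \cite[Theorem 4.12 and Section 6]{MY2005} state that
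\[
A_{\mathbf e}\overset{d}{=}\frac2\rho\cdot\frac{\mathrm{Beta}(1,a)}{\mathrm{Gamma}(1+a)},\qquad
A_\infty\overset{d}{=}\frac2\rho\cdot\frac{1}{\mathrm{Gamma}(1)},
\]
with independent factors. Hence $-\E\ln A_{\mathbf e}$ and $-\E\ln A_\infty$ are the right-hand sides of \eqref{eq:ex1} and \eqref{eq:ex2}.

Let $\Sigma_j^*$ be the sum $\Sigma_j$ computed from the same noise when the level stays at $x_2$ forever, so that $\Sigma_K=\Sigma^*_K$. Its terms can be written as $\exp(\sqrt\rho\,\mathcal B_{ip}-\rho ip/2)$. Thus the Riemann sums $p\Sigma^*_K$ and $p\Sigma^*_\infty$ converge in law to $A_{\mathbf e}$ and $A_\infty$. Both are at most a constant times $\sup_v\exp(\sqrt\rho\,\mathcal B_v-\rho v/4)$, whose logarithm is integrable. By Fatou's lemma,
\begin{align}\label{eq:fatou}
\limsup_{\mu\to\infty}\E\ln(p\Sigma^*_K)\le\E\ln A_{\mathbf e},\qquad
\limsup_{\mu\to\infty}\E\ln(p\Sigma^*_\infty)\le\E\ln A_\infty.
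\end{align}
Since $H(K_1)\ge1+\ln(\mu-1)$ and $g(y)\le1+\ln y$, Lemma~\ref{lem:sum} gives \eqref{eq:ex1}.

For \eqref{eq:ex2}, first take the infinite staircase $x_\ell=\ell J$. Under $\PP_2$, every level is at least $x_2$, and $\lambda_t$ decreases with $Y_t$. Hence $L\le\Sigma_\infty\le\Sigma^*_\infty$, and the equivocation of $K_1$ is at most $1+\E\ln\Sigma^*_\infty$. This remains true when $T_{n+1}$ is revealed, after which only the first $n+1$ levels matter. For the triangle wave, those levels form a translated or reflected staircase with probability at least $1-n/M$. Therefore,
\[
h\le1+\E\ln\Sigma^*_\infty+\frac nM H(K_1)+G_n.
\]
Let $M\to\infty$ and then $n\to\infty$, using Theorem~\ref{thm:uniform}, and apply \eqref{eq:fatou}.

For \eqref{eq:ex3}, let $\xi$ be the stationary random telegraph signal on $\{0,b\}$ with unit switching rate. Its information rate in unit white Gaussian noise is $\iota(b^2)$. This is Wonham's filtering error \cite{Wonham1965} combined with Duncan's theorem; see \cite{GSV2005}. Explicitly, with $z=4/b^2$, the rate is
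\[
\frac1{2z}\cdot\frac{\int_1^\infty v^{-1/2}(v-1)^{-1/2}e^{-2zv}\,dv}{\int_1^\infty v^{1/2}(v-1)^{-1/2}e^{-2zv}\,dv},
\]
and the substitution $2v=1+\cosh y$ gives the Bessel form.

For $\mu>2$, choose $\delta$ and $b$ such that $p=(1-e^{-2\delta})/2$ and $b^2\delta=p\rho$. The zigzag channel is then equivalent to observing $\xi^\delta$ in unit white noise, where $\xi^\delta$ is $\xi$ sampled and held at intervals of length $\delta$. By \eqref{eq:sample}, $t\Rs\le I(B^t;Y^{t+1}\mid X)+H(P_{t+1})$, so $\Rs/\delta$ is at most the information rate of this observation. Split the noise into independent parts with intensities $1-\epsilon$ and $\epsilon$, and reveal them added to $\xi$ and to $\xi^\delta-\xi$, respectively. The latter signal has power at most $b^2\delta$, so
\[
\frac{\Rs}{\delta}\le\iota\Bigl(\frac{b^2}{1-\epsilon}\Bigr)+\frac{b^2\delta}{2\epsilon}.
\]
As $\mu\to\infty$, we have $\mu\delta\to1$ and $b^2\to\rho$. Letting $\epsilon\to0$ completes the proof.
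\end{proof}

\begin{corollary}[Limits of jump-based bounds]\label{cor:examples}
For all sufficiently large $\mu$ and every $\sigma>0$, the following hold.
\begin{enumerate}
\item Some DNA pore model has information rate above $1.99$ bits per base and jump-reliability bound below $1.01$ bits per base.
\item Every local bound, of any order, that depends only on the jump distances $|X_{\ell+1}-X_\ell|$ has worst-case gap above $0.63$ bits per base.
\end{enumerate}
\end{corollary}

\begin{proof}
At $\rho=10$, the right-hand sides of \eqref{eq:ex1} and \eqref{eq:ex3} are $1.5333$ and $0.8446$ nats, to four decimal places. They differ by more than $0.993$ bits. Applying Lemma~\ref{lem:realise} to the zigzag proves the first claim.

At $\rho=40$, the right-hand sides of \eqref{eq:ex2} and \eqref{eq:ex3} are $2.4185$ and $1.9763$ nats. They differ by more than $0.637$ bits. A bound based on jump distances takes the same value on both sequences. By Lemma~\ref{lem:realise}, it is valid for the triangle wave, and its worst-case gap is at least its gap on the zigzag.
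\end{proof}

As $\rho\to\infty$, the expansions of $\mathsf K_0$ and $\mathsf K_1$ at zero give $\ln(\rho/2)-\gamma-\iota(\rho)\sim4(\ln^2\rho)/\rho$. Thus, among guarantees that hold for all $\mu$, the decay in \eqref{eq:decay} cannot be improved by more than a factor of $e/2$, even by changing to another local bound based on jump distances.

\section{Optimal Local Bounds}\label{sec:local}

Let $G_n^{\rm genie}$ be the worst-case gap of $\mu\overline R_n$, and let $G_n^{\rm opt}$ be the infimum of the worst-case gap over all local bounds of order $n$.

\begin{theorem}[Worst-case gaps]\label{thm:minimax}
For every fixed $\mu>1$ and $\sigma>0$, as $n\to\infty$,
\[
G_n^{\rm genie}=(1+o(1))\frac{\ln n}{2n},\qquad
G_n^{\rm opt}=(1+o(1))\frac{\ln n}{4n}.
\]
\end{theorem}

Signals without jumps are not the worst case. For a constant sequence, \eqref{eq:gap} gives $G_n=H(T_{n+1})-H(T_n)=O(1/n)$. The extra logarithm comes from long stretches in which segments can be counted reliably, but the starting value of the count is uncertain. We first construct the improved bound and then these sequences.

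\subsection{Pinned and Free Alignments}

For large $n$, let $t=\lfloor\mu(n-n^{2/3})\rfloor$ and $d=\lceil\sqrt n\rceil$. Let $D$ be independent and uniform on $\{0,\ldots,d-1\}$. Consider the block
\[
\widetilde Y_i=X_{D+P_i}+N_i,\qquad1\le i\le t+1,
\]
which ends in segment $D'=D+P_{t+1}$. Define
\[
I_{\rm pin}=I(B^t;\widetilde Y,D'\mid X,D),\qquad I_{\rm free}=I(D,B^t;\widetilde Y\mid X).
\]
In the first quantity, the decoder is given both ends of the alignment path. In the second, it is given neither. Either one can be used to bound the penalty, and the following lemma limits the sum of their errors.

\begin{lemma}[Complementary errors]\label{lem:average}
For every level process,
\[
t\Rs\le I_{\rm pin},\qquad t\Rs\le I_{\rm free}+\tfrac32,\qquad I_{\rm pin}+I_{\rm free}\le2t\Rs+H(D').
\]
\end{lemma}

\begin{proof}
Given $D$, stationarity reduces the block to the original channel. Outputs after time $t+1$ depend on $B^t$ only through $P_{t+1}$. Hence \eqref{eq:sample} gives, for every $t$,
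\begin{align}\label{eq:sandwich}
I(B^t;\widetilde Y\mid X,D)\le t\Rs\le I_{\rm pin}=I(B^t;\widetilde Y\mid X,D)+H(D'\mid\widetilde Y,X,D).
\end{align}
This includes the first claim.

Next, let $X'_\ell=X_{D'+1-\ell}$. This process is independent of $(D,B^t)$ and has the law of $X$ reversed. Read backwards, $\widetilde Y$ is the channel output for $X'$ with increments $B_t,\ldots,B_1$. By \eqref{eq:sandwich} and reversal invariance,
\[
I(B^t;\widetilde Y\mid X,D')\le I(B^t,D';\widetilde Y\mid X')=I(B^t;\widetilde Y\mid X')\le t\Rs.
\]
Therefore $I_{\rm free}\le t\Rs+I(D';\widetilde Y\mid X)$. Also, $I_{\rm pin}\le t\Rs+H(D'\mid\widetilde Y,X)$ by \eqref{eq:sandwich}. Adding these proves the third claim.

For the second claim, split the first $m(t+1)$ samples of the original channel into $m$ blocks, and write $\mathbf P$ and $\mathbf Y$ for their indices and outputs. For $0\le j<m$, reveal the approximate starting index $Z_j=P_{j(t+1)+1}-D_j$, where the $D_j$ are independent copies of $D$. Each increment $Z_{j+1}-Z_j$ has variance at most $n+(d^2-1)/6$. By \eqref{eq:massey},
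\[
I(\mathbf P;\mathbf Z)=H(\mathbf Z)-m\ln d\le\tfrac m2\ln(7\pi e/3)\le\tfrac32m.
\]
Block $j$ and the shifted process $(X_{Z_j-1+\ell})_\ell$ have the joint law of $(\widetilde Y,X)$. Since the noise is memoryless, subadditivity of differential entropy gives $I(\mathbf P;\mathbf Y\mid X,\mathbf Z)\le mI_{\rm free}$. Thus $I(\mathbf P;\mathbf Y\mid X)\le m(I_{\rm free}+\frac32)$. By \eqref{eq:sandwich}, the left-hand side is at least $m(t+1)\Rs-O(\ln m)$. Divide by $m$ and let $m\to\infty$.
\end{proof}

\subsection{Fading Zigzags}

By scaling the levels, we may take $\sigma=1$. Fix $\epsilon\in(0,1)$, let $M$ be an even integer with $M/n\to1+\epsilon$, and put $A=\ln n$ and $w=\lceil n/\ln n\rceil$. Write $|i|_M$ for the distance from $i$ to the nearest multiple of $M$. The \emph{fading zigzag} is
\[
x^{(0)}_i=(-1)^iA\min\bigl\{1,\;(|i|_M/w-1)_+\bigr\}.
\]
We call each interval on which $|i|_M\le2w$ a \emph{junction}, and each remaining interval a \emph{plateau}. On a plateau, the levels alternate between $\pm A$. In a junction, they fade slowly to zero, remain there, and slowly return.

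To \emph{mark} a junction, replace its first and last levels by $3A$. Let $x^{(1)}$ be the sequence with every junction marked, and let $x^{(1/2)}$ be the sequence with every second junction marked. We use the same superscripts for their boundary entropies.

\begin{lemma}[Boundary entropies of fading zigzags]\label{lem:fading}
For fixed $\mu$ and $\epsilon$, uniformly in $n\le k\le M$,
\[
u^{(0)}_k=\Bigl(\frac kM+o(1)\Bigr)\frac{\ln n}{2},\qquad u_k^{(1/2)}=o(\ln n).
\]
\end{lemma}

\begin{proof}
Condition on the phase. In all cases, $H(T_k\mid Y)\le\frac12\ln n+O(1)$ by \eqref{eq:massey}. We may therefore ignore the $o(1)$ fraction of phases for which segment $1$, $k$ or $k+1$ lies in a junction. Segments $1$ and $k$ then lie in consecutive plateaus for a fraction $k/M+o(1)$ of all phases, and otherwise lie in the same plateau.

\emph{Recovering the boundary.} Except with probability $\delta\le6\mu Me^{-A^2/8}$, all noise samples in the first $3M$ segments have magnitude below $A/2$. On this event, boundaries within a plateau are exactly the sign changes of the output, and segments of level $3A$ are exactly the runs above $2A$.

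If segments $1$ and $k$ share a plateau, counting sign changes determines $T_k$. In $x^{(1/2)}$, this can also be done when they do not. The plateau containing $k$ is adjacent to a segment of level $3A$, whose index lies between $1$ and $2M$. We locate that segment by counting runs above $2A$, and count sign changes from it. A positive integer variable with mean $y$ has entropy at most $\ln(ey)$, so in these cases
\[
H(T_k\mid Y)\le\ln2+\delta\ln(e\mu k/\delta)=O(1).
\]
This proves the claim for $x^{(1/2)}$ and the upper bound for $x^{(0)}$.

\emph{Losing the count.} Now consider $x^{(0)}$ when segments $1$ and $k$ lie in consecutive plateaus. Let $c$ be the index of the centre of the junction between them, so that $c+2w<k<c+M-2w$. Put $r=\lceil n/\ln^6n\rceil$, $t_1=\lceil\mu c\rceil$ and $t_2=\lceil\mu(c+M)\rceil$. Define
\[
C_j=\sum_{t_j\le i<t_j+r}B_i,\qquad j=1,2.
\]
Let $\widehat P_i$ be the index obtained from $P_i$ by omitting the increments in these two windows. Give the decoder the side information $\mathcal F$ consisting of the path $\widehat P$, the sum $C_1+C_2$, and the parity of $C_1$. By Chebyshev's inequality, the event
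\[
\mathcal E=\bigl\{|\widehat P_{t_1}-c|\le w/2,\;|\widehat P_{t_2}-c-M|\le w/2\bigr\}
\]
has probability $1-o(1)$. It is determined by $\widehat P$, which is independent of $(C_1,C_2)$.

On $\mathcal E$, the level is zero throughout both windows, since $r=o(w)$. Before the first window and after the second, the index is determined by $\mathcal F$. For the $O(n)$ samples between the windows, $P_i=\widehat P_i+C_1$. On indices of a fixed parity, $x^{(0)}$ is Lipschitz with constant $A/w$. The information conveyed through unit Gaussian noise is at most half the total variance of the signal. Hence
\[
I(C_1;Y\mid\mathcal F,\mathcal E)\le O(n)\,(A/w)^2\,r=o(1).
\]
On the other hand, $T_k$ lies between the windows, so it determines $C_1=k-\widehat P_{T_k}$. It follows that
\[
H(T_k\mid Y)\ge\PP(\mathcal E)\bigl(H(C_1\mid C_1+C_2)-\ln2-o(1)\bigr).
\]
The $C_j$ are independent binomial variables, so $H(C_1\mid C_1+C_2)=2H(C_1)-H(C_1+C_2)=\frac12\ln r-O(1)$. Since $\ln r\sim\ln n$, the lower bound follows.
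\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{The genie-aided bound.} Theorem~\ref{thm:uniform} gives the upper bound. For $x^{(0)}$, Lemmas~\ref{lem:boundary} and~\ref{lem:fading} give
\[
G_n\ge\frac{u^{(0)}_M-u^{(0)}_n}{M-n}=(1+o(1))\frac{\ln n}{2M}.
\]
Apply Lemma~\ref{lem:realise} and then let $\epsilon\to0$.

\emph{A lower bound for all local bounds.} For large $n$, each plateau has more than $n$ segments, so a window of $n+1$ levels meets at most one junction. The law of $X^{n+1}$ under $x^{(1/2)}$ is therefore the average of its laws under $x^{(0)}$ and $x^{(1)}$. By \eqref{eq:chain}, the gap of a local bound $\phi$ is
\[
\mathcal G=\E[\phi(X^{n+1})]-H(K_1)+\frac{H_{n+1}+u_{n+1}}{n+1}.
\]
Every term except $u_{n+1}$ is affine in the law of $X^{n+1}$. Since $\mathcal G^{(1/2)}\ge0$, Lemma~\ref{lem:fading} gives
\[
\frac{\mathcal G^{(0)}+\mathcal G^{(1)}}2\ge\frac{\frac12u^{(0)}_{n+1}+\frac12u^{(1)}_{n+1}-u^{(1/2)}_{n+1}}{n+1}\ge(1-o(1))\frac{\ln n}{4M},
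\]
where the error term does not depend on $\phi$. Again, apply Lemma~\ref{lem:realise} and let $\epsilon\to0$.

\emph{An optimal local bound.} By Lemma~\ref{lem:average} and \eqref{eq:massey},
\[
0\le\tfrac12(I_{\rm pin}+I_{\rm free})+\tfrac34-t\Rs\le\tfrac14\ln n+O(1).
\]
To make these quantities depend only on $X^{n+1}$, replace each later level by $X_{n+1}$. This changes $\widetilde Y$ only when $D'>n+1$. By Hoeffding's inequality, that event has probability $\delta\le e^{-cn^{1/3}}$ for some $c>0$ depending on $\mu$. Conditioning on whether it occurs shows that each information changes by at most $h_b(\delta)+\delta\ln(d\,2^t)=o(1)$, uniformly in the levels.

Write $I_{\rm pin}(x)$ and $I_{\rm free}(x)$ for the modified informations given $X^{n+1}=x$. They are bounded and continuous in $x$. For large $n$,
\[
\phi(x)=\frac\mu t\left(\frac{I_{\rm pin}(x)+I_{\rm free}(x)}2+1\right)
\]
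is therefore a local bound. Its gap is at most $(\ln n+O(1))/(4n)$ for every level process. \hfill$\square$

\section{Conclusion}

Under geometric duplication and Gaussian noise, the jump distance distribution determines the segmentation penalty to within $1.69$ bits per base. A constant loss is unavoidable for local bounds based on jump distances when the mean duration is large. At high orders, averaging pinned and free alignments halves the worst-case gap of the genie-aided bound, and no local bound does asymptotically better. It remains open whether the zigzag, whose gap exceeds $0.99$ bits, is the worst case at first order.

\appendices
\section{Proof of the Realisation Lemma}

We use the standard marker construction of ergodic theory. Let the sequence $x$ have period $M$, and fix integers $\tau>r\ge2$. Call position $\ell$ a \emph{reset} if its last $r$ bases are $\mathsf A^{r-1}\mathsf C$. Resets have probability $4^{-r}$, are never adjacent, and divide the strand into i.i.d.\ blocks with finite mean length and finite entropy. Let $Z_\ell$ be the distance from $\ell$ back to the latest reset.

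Assign the distinct levels $b,2b,3b,\ldots$ to the reset states. For any other state $S_\ell$, assign the level $x_{Z_\ell}$ if the latest reset word lies within its $\tau$ bases, and the level $0$ otherwise. Perturb each level by at most $1/b$ to make the mapping injective. We let $b\to\infty$, then $\tau\to\infty$, and then $r\to\infty$.

We have $Z_{\ell+1}=Z_\ell+1$ except with probability $4^{-r}$. By stationarity, the law of $Z_\ell$ modulo $M$ therefore tends to the uniform law. Any fixed number of consecutive levels thus converge in distribution to those of the periodic process. Each $\overline R_n$ converges, since it averages a bounded continuous function. Theorem~\ref{thm:uniform} then gives the convergence of $\Rs$.

It remains to bound the information rate. Label each sample by its state if that state is a reset, and by a blank otherwise. As $b\to\infty$, each label can be estimated from its own sample with uniformly vanishing error probability. By Fano's inequality, the conditional entropy of the labels given the output tends to zero per base. Since resets are not adjacent, the labels determine the sequence of reset states. Each reset state either reveals the block ending there or shows that this block is longer than $\tau-r$. The block entropy is finite, so the remaining uncertainty per base tends to zero as $\tau\to\infty$. Hence $I_T(S;Y)\to\ln4$. \hfill$\square$

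\end{document}
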